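# The Price of Independence for Worst-Case Data-Generating Probability Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Against a fixed model, the worst source of training datasets within a relative entropy budget has independent and identically distributed (i.i.d.) data points. This paper asks whether the same holds against a learning algorithm, and answers the question for the Gibbs algorithm with losses in $[0,1]$. Let $n$ be the sample size, $\lambda\le1$ the temperature, $\gamma$ the budget per data point, and $s=1/(n\lambda^2)$. Over all learning problems, the largest additional population risk that correlated data can cause is shown to equal, up to universal constants,
$$\min\{1,s\}\,\log\Big(1+\sqrt{\min\{n\gamma,\,1+1/s\}}\Big).$$
For a fixed budget, i.i.d. sources are therefore asymptotically the worst, uniformly over problems, if and only if $\lambda\sqrt n\to\infty$. The same threshold holds for the generalization gap. As an application, a nonasymptotic Sanov theorem is obtained for the probability that the Gibbs algorithm overfits. No upper bound depends on the size of the data space or the model space.

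## 1 Introduction

The worst-case data-generating (WCDG) probability measure of Zou et al. (2024a) maximizes the expected loss of one model over a relative entropy ball. It is a measure on single data points, from which datasets are drawn independently. For a fixed model, independence costs nothing. The expected empirical risk depends only on the average marginal of the source, and the product of that marginal uses no more of the budget than the source itself.

This argument fails once the model is learned from the data, because performance is then a nonlinear function of the dataset. A source may gain by correlating the data points. The size of that gain is called here the *price of independence*.

### 1.1 Related Works

The WCDG measure is developed in (Zou et al. 2024a,b). Exact expressions for the generalization error appear in those works and in (Aminian et al. 2021; Perlaza and Zou 2026). Zou et al. (2024a) point out that their use of types does not capture correlation between data points. That remark motivates the present question.

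The closest question in learning theory is that of Blanc and Valiant (2024). They show that adversaries who corrupt a sample are equivalent to adversaries who corrupt a distribution. Their constraint is a transport cost, and the learner must subsample from a polynomially larger dataset, whose size depends in general on the data space. Here, the constraint is a relative entropy and the learner is unchanged.

Finite de Finetti theorems approximate a few coordinates of an exchangeable vector by a mixture of products. Diaconis and Freedman (1980) mix over types, which have infinite relative entropy with respect to any nonatomic reference. Berta, Gavalakis, and Kontoyiannis (2024) mix over predictive measures, a choice that is borrowed here. The underlying conditioning technique goes back to (Montanari 2008; Raghavendra and Tan 2012). See also (Arnese and Lacker 2026) on approximate independence of marginals. These results concern small subsets of the coordinates, whereas the Gibbs algorithm reads all of them.

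The price of independence is also a mean-field approximation error. Existing bounds on such errors use the complexity of a set of gradients (Chatterjee and Dembo 2016; Eldan 2018; Austin 2019; Augeri 2021), polynomial interactions (Jain, Koehler, and Risteski 2019; Eldan 2020), or log-concavity (Lacker, Mukherjee, and Yeung 2022). None of these is assumed here. Finally, the nonasymptotic Sanov bound of Csiszár (1984) concerns convex sets of measures, and Balsubramani (2026) expresses deviation probabilities through total correlation. The overfitting events studied below need not be convex.

### 1.2 Contributions

The first contribution replaces any source by a mixture of i.i.d. sources, without increasing the budget (Theorem 1). A single mixture serves every loss, prior, temperature, and reference measure. The main step bounds the error of conditioning on $k$ data points by the generalization gap of the Gibbs algorithm trained on those points. This removes all dependence on the data space.

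The second contribution determines the price of independence for the population risk, up to constants, for every $n\ge2$, $\lambda\le1$, and $\gamma>0$ (Theorem 2). For the generalization gap, the same upper bound and the same threshold are proved. An example shows that differential privacy alone does not yield such a result.

The third contribution identifies the near-worst i.i.d. source as a WCDG measure for an explicit effective loss (Theorem 3). It also characterizes the exponent of the probability of overfitting, in the optimal range of temperatures (Theorem 4 and Lemma 6).

### 1.3 Notation

All spaces are standard Borel, and $\triangle(\Omega)$ is the set of probability measures on $\Omega$. Relative entropy, in nats, is denoted by $D(\cdot\|\cdot)$. The $n$-fold product of $P$ is $P^n$, and $\mu[h]=\int h\,\mathrm d\mu$. The letters $c$ and $C$ denote positive universal constants, which may change between lines.

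## 2 Problem Formulation

Let $\mathcal M$ be a set of models, $\mathcal Z$ a set of data points, and $\ell:\mathcal M\times\mathcal Z\to[0,1]$ a measurable loss. For $P\in\triangle(\mathcal Z)$, let $\mathsf R_P(\theta)=\int\ell(\theta,z)\,\mathrm dP(z)$. The type (empirical measure) of a dataset $\boldsymbol z\in\mathcal Z^n$ is $P_{\boldsymbol z}$, so $\mathsf R_{P_{\boldsymbol z}}$ is the empirical risk. Throughout,
$$n\ge2,\qquad \lambda\in(0,1],\qquad \alpha=1/\lambda,\qquad s=\alpha^2/n .$$

Given a prior $Q\in\triangle(\mathcal M)$, define
$$\frac{\mathrm d\mu_P}{\mathrm dQ}=e^{-\alpha\mathsf R_P-\Phi(P)},\qquad \Phi(P)=\log Q\big[e^{-\alpha\mathsf R_P}\big].\tag{1}$$
The Gibbs algorithm trained on $\boldsymbol z$ draws a model from $\mu_{P_{\boldsymbol z}}$. Given a ground-truth measure $P_Z$ and $\kappa\in\{0,1\}$, let
$$\mathsf F(P)=\mu_P\big[\mathsf R_{P_Z}-\kappa\,\mathsf R_P\big]\in[-1,1].\tag{2}$$
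Thus, $\mathsf F(P_{\boldsymbol z})$ is the population risk of the algorithm if $\kappa=0$, and its expected generalization gap if $\kappa=1$.

A *source* is a measure $\nu\in\triangle(\mathcal Z^n)$, and $\overline{\mathsf F}(\nu)=\int\mathsf F(P_{\boldsymbol z})\,\mathrm d\nu(\boldsymbol z)$. For a reference $P_S\in\triangle(\mathcal Z)$ and a budget $\gamma$, two worst cases are compared:
$$V(\gamma)=\sup\Big\{\overline{\mathsf F}(\nu):\ D(\nu\|P_S^n)\le n\gamma\Big\},\tag{3}$$
$$V_{\rm iid}(\gamma)=\sup\Big\{\int\overline{\mathsf F}(P^n)\,\mathrm d\rho(P):\ \int D(P\|P_S)\,\mathrm d\rho(P)\le\gamma\Big\}.\tag{4}$$
In (4), a data-generating measure $P$ is drawn from $\rho\in\triangle(\triangle(\mathcal Z))$, and the dataset is i.i.d. from $P$. Randomization is allowed because (3) already permits time-sharing between budgets. Convexity of relative entropy gives $V_{\rm iid}\le V$.

The price of independence is
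$$\Pi_\kappa(n,\lambda,\gamma)=\sup\big(V(\gamma)-V_{\rm iid}(\gamma)\big),\tag{5}$$
where the supremum is over all $\mathcal Z,\mathcal M,\ell,Q,P_S$, and $P_Z$. It will be compared with
$$\mathsf e(n,\lambda,\gamma)=\min\{1,s\}\,\log\Big(1+\sqrt{\min\{n\gamma,\,1+1/s\}}\Big).\tag{6}$$

## 3 An Auxiliary Mixture of I.I.D. Sources

This section builds, from an arbitrary source, a mixing measure for (4).

### 3.1 Sensitivity of the Gibbs Algorithm

The function $\Phi$ in (1) is convex, and its Bregman divergence is
$$B(P,P')=\Phi(P')-\Phi(P)+\alpha\,\mu_P[\mathsf R_{P'}-\mathsf R_P]=D(\mu_P\|\mu_{P'}).\tag{7}$$
In general, $\mathsf F$ is neither convex nor concave, but its curvature is controlled by $B$. Define the *effective loss*
$$\phi_P(z)=-\alpha\,\mathrm{Cov}_{\mu_P}\big(\mathsf R_{P_Z}-\kappa\mathsf R_P,\ \ell(\cdot,z)\big)-\kappa\,\mu_P[\ell(\cdot,z)].\tag{8}$$

**Lemma 1.** *For all $P,P'\in\triangle(\mathcal Z)$, it holds that $|\phi_P|\le2\alpha$ and*
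$$\Big|\mathsf F(P')-\mathsf F(P)-\int\phi_P\,\mathrm d(P'-P)\Big|\le6B(P,P').$$

*Proof:* See Appendix A. ∎

**Lemma 2.** *Let $T$ be the type of $m$ points, drawn either independently from $P$ or without replacement from a dataset of type $P$. With $s_m=\alpha^2/m$,*
$$|\mathbb E\mathsf F(T)-\mathsf F(P)|\le\tfrac34s_m,\qquad \mathbb E|\mathsf F(T)-\mathsf F(P)|\le2\sqrt{s_m}+\tfrac34s_m.\tag{9}$$
*If the points are independent and $s_m\le1/4$, then*
$$\mathbb E\exp\big(B(P,T)/(4s_m)\big)\le\sqrt2.\tag{10}$$

*Proof:* See Appendix A. ∎

### 3.2 Predictive Measures

Let $\boldsymbol Z=(Z_1,\dots,Z_n)$ have an exchangeable law $\nu$. For $0\le k<n$, let $\hat P_k$ be the conditional law of $Z_{k+1}$ given $Z^k=(Z_1,\dots,Z_k)$. Let $T_k$ be the type of $(Z_{k+1},\dots,Z_n)$. Exchangeability gives $\mathbb E[T_k\mid Z^k]=\hat P_k$, and hence
$$\Delta_k:=\mathbb EB(\hat P_k,T_k)=\mathbb E\Phi(T_k)-\mathbb E\Phi(\hat P_k).\tag{11}$$
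Let $\Gamma_0=D(\nu\|\hat P_0^n)$ be the total correlation of $\nu$. Since $D(\nu\|P^n)=\Gamma_0+nD(\hat P_0\|P)$, it satisfies $\Gamma_0\le D(\nu\|P^n)$ for every $P$.

**Lemma 3.** *The following hold.*

*(a) For every $P_S$, the numbers $d_k=\mathbb ED(\hat P_k\|P_S)$, $0\le k<n$, are nondecreasing and sum to $D(\nu\|P_S^n)$.*

*(b) If $1\le k\le n/2$, then $\Delta_k\le\alpha^2/(2k)$.*

*(c) If $0\le k\le n/2$ and $s\le1/8$, then $\Delta_k\le8s(\Gamma_0+1)$.*

*Proof:* See Appendix B. ∎

Part (b) holds however strong the correlations are, even when $\Gamma_0=\infty$.

### 3.3 The Mixture

**Theorem 1.** *For every source $\nu$, there is a mixing measure $\rho$, depending only on $\nu$, with the following property. Whenever $D(\nu\|P_S^n)\le n\gamma$, with $\gamma\in[0,\infty]$,*
$$\int D(P\|P_S)\,\mathrm d\rho(P)\le\gamma\quad\text{and}\quad\Big|\overline{\mathsf F}(\nu)-\int\overline{\mathsf F}(P^n)\,\mathrm d\rho(P)\Big|\le C\,\mathsf e(n,\lambda,\gamma)$$
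*for all $\mathcal M,\ell,Q,\lambda,P_Z$, and $\kappa$.*

*Proof:* See Appendix C. ∎

The only property of $\mathsf R_{P_Z}$ used in the proof is that it takes values in $[0,1]$. Replacing it by an indicator, with $\kappa=0$, shows that the two laws of the learned model are within $C\,\mathsf e(n,\lambda,\gamma)$ in total variation.

## 4 Analysis of the Worst-Case Source

### 4.1 The Price of Independence

Two mechanisms make correlation useful. First, a source can reduce the fluctuations of the type below those of independent sampling.

**Lemma 4.** *There is a problem with two data points, three models, $P_Z=P_S$, and $\kappa=0$ such that, for every $\gamma>0$,*
$$V(\gamma)-V_{\rm iid}(\infty)\ge c\min\{1,s\}\min\{1,\sqrt{n\gamma}\}.$$

*Proof:* See Appendix D. ∎

Second, a source can spread its mass over many equally harmful perturbations and thereby save budget. The saving is the logarithmic redundancy of Bayesian mixtures (Clarke and Barron 1990).

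**Lemma 5.** *There is a universal constant $M_0\ge3$ such that, if $M=\min\{n\gamma,1/s\}\ge M_0$, then some finite problem with $P_Z=P_S$ and $\kappa=0$ satisfies*
$$V(\gamma)-V_{\rm iid}(\gamma)\ge c\,s\log M.$$

*Proof:* See Appendix E. ∎

Up to constants, these two mechanisms account for the entire price.

**Theorem 2 (Price of Independence).** *For all $n\ge2$, $\lambda\in(0,1]$, and $\gamma\in(0,\infty)$,*
$$c\,\mathsf e(n,\lambda,\gamma)\le\Pi_0(n,\lambda,\gamma)\le C\,\mathsf e(n,\lambda,\gamma),\qquad \Pi_1(n,\lambda,\gamma)\le C\,\mathsf e(n,\lambda,\gamma).$$

*Proof:* The upper bounds follow from Theorem 1. If $M\ge M_0$, then $\mathsf e\le s\log(1+\sqrt{1+M})\le s\log M$, and Lemma 5 applies. If $M<M_0$, then $\min\{n\gamma,1+1/s\}\le\min\{n\gamma,1+M_0\}$. In that case $\mathsf e\le C\min\{1,s\}\min\{1,\sqrt{n\gamma}\}$, and Lemma 4 applies. ∎

For $n\lambda^2\ge2$, the theorem gives three regimes.

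| Total budget | Order of $\Pi_0$ |
|---|---|
| $n\gamma\le2$ | $\sqrt{n\gamma}\,/(n\lambda^2)$ |
| $2\le n\gamma\le n\lambda^2$ | $\log(n\gamma)/(n\lambda^2)$ |
| $n\gamma\ge n\lambda^2$ | $\log(n\lambda^2)/(n\lambda^2)$ |

**Corollary 1 (Threshold).** *Fix $\gamma\in(0,\infty)$ and $\kappa\in\{0,1\}$. Then $\Pi_\kappa(n,\lambda_n,\gamma)\to0$ if and only if $n\lambda_n^2\to\infty$.*

*Proof:* Theorem 2 gives everything except necessity for $\kappa=1$, which is proved in Appendix D. ∎

On i.i.d. data, the Gibbs algorithm generalizes as soon as $n\lambda\to\infty$ (Raginsky et al. 2016). Hence, for $1/n\ll\lambda\ll1/\sqrt n$, it generalizes and yet can be exploited by correlation.

The logarithm in (6) disappears if the i.i.d. source is given twice the budget. By Lemma 4, no further budget improves the resulting order when $s\le1\le n\gamma$.

**Corollary 2.** *Every problem satisfies $V(\gamma)\le V_{\rm iid}(2\gamma)+12/(n\lambda^2)$.*

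*Proof:* See Appendix C. ∎

The Gibbs algorithm is $2/(n\lambda)$-differentially private (McSherry and Talwar 2007). The following example shows that this property does not explain Theorem 2.

**Example 1.** Let $P_S$ be uniform on $\{1,\dots,n\}$, $\mathcal M=\{0,1\}$, and $\ell(\theta,z)=\theta$. Consider the algorithm that outputs $1$ with probability $\frac12+\frac N{4n}$, where $N$ counts the distinct data points. It is $1/n$-differentially private. A uniformly random permutation has relative entropy $\log(n^n/n!)\le n$ and induces risk $3/4$. Under any i.i.d. source, concavity gives $\mathbb EN\le n(1-(1-1/n)^n)\le3n/4$. The price at $\gamma=1$ is thus at least $1/16$ for every $n\ge2$.

### 4.2 The Worst-Case Data-Generating Measure of the Algorithm

For $\beta>0$, the maximizer of $\overline{\mathsf F}(\nu)-\frac\beta nD(\nu\|P_S^n)$ has density proportional to $e^{n\mathsf F(P_{\boldsymbol z})/\beta}$ with respect to $P_S^n$. This is the WCDG measure on whole datasets, and it is generally not a product. In this penalized form, a single product measure is nearly optimal.

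**Theorem 3.** *For every $\beta>0$,*
$$\Big|\frac\beta n\log\int e^{n\mathsf F(P_{\boldsymbol z})/\beta}\,\mathrm dP_S^n(\boldsymbol z)-\max_P\big\{\mathsf F(P)-\beta D(P\|P_S)\big\}\Big|\le C\,\mathsf e(n,\lambda,\infty).$$
*The maximum is attained. Every maximizer $P$ is the WCDG measure for its own effective loss (8):*
$$\frac{\mathrm dP}{\mathrm dP_S}=\frac{e^{\phi_P/\beta}}{P_S[e^{\phi_P/\beta}]}.\tag{12}$$

*Proof:* See Appendix F. ∎

For $\kappa=0$, the measure in (12) favors data points on which models with large population risk have small loss.

## 5 Analysis of the Probability of Overfitting

Assume now that the data are i.i.d. from $P_S$, and define
$$p(t)=P_S^n\big(\{\boldsymbol z:\mathsf F(P_{\boldsymbol z})\ge t\}\big),\qquad \mathcal I(t)=\inf\{D(P\|P_S):\mathsf F(P)\ge t\},$$
with $\inf\emptyset=\infty$. For $\kappa=1$ and $P_Z=P_S$, the value $p(t)$ is the probability that the expected generalization gap reaches $t$. Conditioning on this event produces a correlated source, to which Section 3 applies.

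**Theorem 4.** *For all $t\in\mathbb R$ and $\varepsilon\in(0,1/2]$, with $\delta=10/(\varepsilon\lambda\sqrt n)$,*
$$(1-\varepsilon)^2\,\mathcal I(t-\delta)\le\frac1n\log\frac1{p(t)}\le\frac{\mathcal I(t+\delta)+(\log2)/n}{1-\varepsilon}.$$

*Proof:* See Appendix G. ∎

Both $\varepsilon$ and $\delta$ can vanish when $\lambda\sqrt n\to\infty$. The next lemma shows that this range cannot be enlarged.

**Lemma 6.** *For all $n$, $\lambda$, and $\gamma<\infty$, there are a finite problem with $P_Z=P_S$ and $\kappa=0$, and a real $t$, such that $p(t)=1$ and $\mathcal I\big(t-\min\{1,s\}/600\big)\ge\gamma$.*

*Proof:* See Appendix G. ∎

## 6 Conclusions and Final Remarks

For the Gibbs algorithm, restricting a worst-case analysis to i.i.d. data is harmless, uniformly over problems, exactly when $\lambda\gg n^{-1/2}$. In that range, the WCDG measure for the effective loss (8) is a near-worst source.

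Two limitations remain. For the generalization gap, the threshold is sharp but a matching rate is not proved, and the example for the threshold uses $P_Z\ne P_S$. In addition, all results assume bounded losses.

## Appendices

Two standard facts are used repeatedly.

- The Donsker–Varadhan inequality states that $\nu[X]\le D(\nu\|\nu')+\log\nu'[e^X]$ for bounded $X$.
- Let $X$ be the centered average of $m$ samples with values in an interval of length $b$, drawn with or without replacement. Then $\mathbb Ee^{tX}\le e^{t^2b^2/(8m)}$ for all real $t$ (Hoeffding 1963).

### A Proofs of Lemmas 1 and 2

**Lemma 1.** Write $\mu=\mu_P$, $\mu'=\mu_{P'}$, $w=\mathsf R_P-\mathsf R_{P'}$, and $q=\mathsf R_{P_Z}-\kappa\mathsf R_P$. Since $q\in[-1,1]$ and $\ell\in[0,1]$, it holds that $|\phi_P|\le\alpha/2+1\le2\alpha$.

Let
$$u=\log\frac{\mathrm d\mu'}{\mathrm d\mu}=\alpha w-\log\mu[e^{\alpha w}],\qquad h=e^u-1-u\ge0.$$
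Then $|u|\le2\alpha$ and $\mu[h]=B(P,P')$. Moreover, $\mathsf F(P')-\mathsf F(P)=\mu'[q]-\mu[q]+\kappa\mu'[w]$, where
$$\mu'[q]-\mu[q]=\alpha\,\mathrm{Cov}_\mu(q,w)+\mathrm{Cov}_\mu(q,h),\qquad \mu'[w]=\mu[w]+\alpha^{-1}\mu[u(e^u-1)].$$
The terms linear in $w$ contribute $\int\phi_P\,\mathrm d(P'-P)$, and $|\mathrm{Cov}_\mu(q,h)|\le2\mu[h]$.

It remains to use $0\le u(e^u-1)\le(2+|u|)h$. For $u\ge0$, the upper bound is equivalent to $h\ge u^2/2$. For $u\le0$, the function $2h-u(e^u-1)$ vanishes at $0$ together with its derivative, and its second derivative is $-ue^u\ge0$. Hence, the last term is at most $\alpha^{-1}(2+2\alpha)\mu[h]\le4\mu[h]$. ∎

**Lemma 2.** With $w=\mathsf R_P-\mathsf R_T$, one has $B(P,T)=\log\mu[e^{\alpha w}]-\alpha\mu[w]$ and $\mathbb Ew=0$. The inequalities of Jensen and Hoeffding give
$$\mathbb EB(P,T)\le\log\mu[\mathbb Ee^{\alpha w}]\le s_m/8.$$
The variable $\int\phi_P\,\mathrm d(T-P)$ has mean zero and variance at most $4s_m$. Lemma 1 then gives (9).

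For (10), let $y=\alpha(w-\mu[w])$. For each $\theta$, Hoeffding's bound with $b=2$ gives $\mathbb Ee^{ty}\le e^{t^2s_m/2}$. Averaging over a Gaussian $t$ of variance $1/(2s_m)$ yields $\mathbb Ee^{y^2/(4s_m)}\le\sqrt2$. Since $e^y\le y+e^{y^2}$ and $\mu[y]=0$,
$$B(P,T)=\log\mu[e^y]\le\log\mu[e^{y^2}].$$
As $4s_m\le1$, Jensen's inequality gives $e^{B(P,T)/(4s_m)}\le\mu[e^{y^2/(4s_m)}]$. Taking expectations proves (10). ∎

### B Proof of Lemma 3

(a) The formula for the sum is the chain rule. Exchangeability gives $\hat P_k=\mathbb E[\hat P_{k+1}\mid Z^k]$, so convexity gives $d_k\le d_{k+1}$.

(b) Let $S$ be the type of $Z^k$. Since $k\le n-k$, it has the law of the type of a uniformly random $k$-subset of the last $n-k$ points. That type has conditional mean $T_k$. Convexity of $\Phi$ therefore gives $\mathbb E\Phi(T_k)\le\mathbb E\Phi(S)$. Using (11) and $B(S,\hat P_k)\ge0$,
$$\Delta_k\le\mathbb E\big[\Phi(S)-\Phi(\hat P_k)\big]\le\alpha\,\mathbb E\mu_S[\mathsf R_{\hat P_k}-\mathsf R_S]=\alpha\,\mathbb E\mu_S\big[\ell(\cdot,Z_{k+1})-\ell(\cdot,Z_1)\big].$$

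The last expectation is a generalization gap. It is bounded by the replace-one argument (Bousquet and Elisseeff 2002; Raginsky et al. 2016), which needs only exchangeability. Let $S'$ be $S$ with $Z_1$ replaced by $Z_{k+1}$. Swapping these two points shows that the expectation equals $\mathbb E(\mu_{S'}-\mu_S)[\ell(\cdot,Z_1)]$. Along $S_t=(1-t)S+tS'$,
$$\Big|\frac{\mathrm d}{\mathrm dt}\mu_{S_t}[\ell(\cdot,Z_1)]\Big|=\alpha\big|\mathrm{Cov}_{\mu_{S_t}}\big(\ell(\cdot,Z_1),\mathsf R_{S'}-\mathsf R_S\big)\big|\le\frac\alpha{2k},$$
because $|\mathsf R_{S'}-\mathsf R_S|\le1/k$. Integrating over $t\in[0,1]$ proves (b).

(c) By (7) and (11),
$$\mathbb EB(\hat P_0,T_k)=\Delta_k+\mathbb EB(\hat P_0,\hat P_k)\ge\Delta_k.$$
Let $m=n-k$, so that $s_m\le2s\le1/4$. The law of the last $m$ points has relative entropy at most $\Gamma_0$ with respect to $\hat P_0^m$. The Donsker–Varadhan inequality and (10) give $\mathbb EB(\hat P_0,T_k)\le4s_m(\Gamma_0+\log\sqrt2)$. ∎

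### C Proofs of Theorem 1 and Corollary 2

Averaging $\nu$ over permutations preserves $\overline{\mathsf F}(\nu)$ and increases no $D(\nu\|P_S^n)$. Thus, $\nu$ is assumed exchangeable. Recall that $\Gamma_0\le n\gamma$.

**Case $\Gamma_0\le1$.** Let $\rho$ be the point mass at $\hat P_0$. Lemma 3(a) gives $d_0\le\gamma$. If $s>1/8$, Pinsker's inequality bounds the error by $\sqrt{2\Gamma_0}$.

If $s\le1/8$, let
$$X(\boldsymbol z)=\frac1{24s}\Big(\mathsf F(P_{\boldsymbol z})-\mathsf F(\hat P_0)-\int\phi_{\hat P_0}\,\mathrm d(P_{\boldsymbol z}-\hat P_0)\Big).$$
Lemma 1 and (10) give $\hat P_0^n[e^{|X|}]\le\sqrt2$. For $|t|\le1$, one has $e^{tX}\le1+tX+t^2(e^{|X|}-1)$. The Donsker–Varadhan inequality then yields
$$t\big(\nu[X]-\hat P_0^n[X]\big)\le\Gamma_0+t^2.$$
The linear term in $X$ has mean zero under both $\nu$ and $\hat P_0^n$. Taking $t=\pm\sqrt{\Gamma_0}$ bounds the error by $48s\sqrt{\Gamma_0}$, the case $\Gamma_0=0$ being trivial. In both ranges of $s$, the error is at most $C\mathsf e$.

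**Case $\Gamma_0>1$.** Let $\rho$ be the law of $\hat P_J$, where $J$ is uniform on $\{0,\dots,\lfloor n/2\rfloor\}$ and independent of $\boldsymbol Z$. Since $d_k$ is nondecreasing, $\mathbb Ed_J\le\frac1n\sum_kd_k\le\gamma$. If $s>1/8$, the error is at most $2\le C\mathsf e$. Assume therefore that $s\le1/8$.

For $k\le n/2$, pass from $P_{\boldsymbol Z}$ to $T_k$, then to $\hat P_k$, and then to the type of $n$ independent samples from $\hat P_k$. By (9), the first step changes $\mathbb E\mathsf F$ by at most $\frac32s$, and the last by at most $\frac34s$. In the middle step, the linear term of Lemma 1 has conditional mean zero. Hence,
$$\big|\overline{\mathsf F}(\nu)-\mathbb E\overline{\mathsf F}(\hat P_k^n)\big|\le\tfrac94s+6\min\{1,\Delta_k\}.\tag{13}$$

Let $L=\min\{1,8s(\Gamma_0+1)\}$, so that $s\le L\le\alpha^2$. Parts (b) and (c) of Lemma 3 give
$$\mathbb E\min\{1,\Delta_J\}\le\frac2n\Big(L+\int_0^{n/2}\min\Big\{L,\frac{\alpha^2}{2x}\Big\}\,\mathrm dx\Big)\le s\Big(3+\log\frac Ls\Big).$$
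Since $L/s\le16\min\{\Gamma_0,1/s\}$ and this minimum exceeds $1$, averaging (13) over $J$ proves Theorem 1.

**Corollary 2.** The bound (13) holds for all $s$ and $\Gamma_0$. Take $k=\lfloor n/2\rfloor\ge n/3$. Then $d_k\le n\gamma/(n-k)\le2\gamma$ and $\Delta_k\le\frac32s$, so (13) is at most $12s$. ∎

### D Proofs of Lemma 4 and Corollary 1

Let $P_S$ be uniform on $\{-1,1\}$ and $\mathcal M=\{-1,0,1\}$. Define
$$\sigma=\min\{1,s\},\qquad a=\sqrt{\sigma/s},\qquad W=n^{-1/2}\sum_iz_i,\qquad x=\sqrt\sigma\,W/8.$$

Among i.i.d. sources on $\{-1,1\}$, the uniform one maximizes the expectation of every nonincreasing function of $|W|$. Indeed, let $N$ be binomial with parameters $(n,p)$, and let $1\le k\le n/2$. The derivative of $\Pr(k\le N\le n-k)$ in $p$ is
$$n\binom{n-1}{k-1}\big(p^{k-1}(1-p)^{n-k}-p^{n-k}(1-p)^{k-1}\big),$$
which has the sign of $\frac12-p$.

**Lemma 4.** Let $\ell(\theta,z)=\frac12(1-|\theta|)+\frac14(1-a\theta z)$, with prior weights proportional to $e^{\alpha/2}$ at $0$ and $\frac12$ at $\pm1$. The Gibbs weights are proportional to $1$ and $\frac12e^{\pm2x}$. Therefore,
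$$\mathsf F(P_{\boldsymbol z})=\tfrac12-\tfrac\sigma4Y,\qquad Y=\sigma^{-1}\tanh^2x,$$
and $V_{\rm iid}(\infty)=\overline{\mathsf F}(P_S^n)$.

Let $H=\min\{W^2,16\}$ and $t=\min\{1,\sqrt{n\gamma}\}$. With all moments taken under $P_S^n$, define
$$\frac{\mathrm d\nu}{\mathrm dP_S^n}=1-\frac t{16}(H-\mathbb EH).$$
This density lies in $[1-t,1+t]$. Bounding relative entropy by the $\chi^2$-divergence gives $D(\nu\|P_S^n)\le t^2\le n\gamma$. Moreover,
$$\overline{\mathsf F}(\nu)-\overline{\mathsf F}(P_S^n)=\frac{\sigma t}{64}\mathrm{Cov}(H,Y).$$

If $W^2\le16$, then $|x|\le\frac12$, and the derivative of $Y$ with respect to $W^2$ is $\tanh x/(64x\cosh^2x)\ge1/100$. Thus, $H$ and $Y-H/100$ are both nondecreasing in $W^2$, which gives $\mathrm{Cov}(H,Y)\ge\mathrm{Var}(H)/100$. Finally, $\mathrm{Var}(H)$ depends only on $n$ and is positive for each $n\ge2$. It has a positive limit by the central limit theorem, so it is bounded below by a universal constant. ∎

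**Necessity in Corollary 1 for $\kappa=1$.** Suppose that $n\lambda^2$ is bounded along a subsequence. Along it, $\lambda\to0$ and $\sigma$ is bounded away from zero.

Add a data point $\star$ with $P_S(\star)=0$ and $P_Z(\star)=1$. Let $\ell(\theta,\star)=1-|\theta|$ and $\ell(\theta,z)=\frac12-\frac a4\theta z$ for $z=\pm1$. Let $Q(0)=\frac12$ and $Q(\pm1)=\frac14$. Sources of finite budget avoid $\star$, and on $\{-1,1\}^n$,
$$\mathsf F(P_{\boldsymbol z})=-\tfrac12\tanh^2x+2\lambda x\tanh x,\qquad 2\lambda|x|\le\tfrac14.$$
Considering $|x|\le2$ and $|x|>2$ separately gives
$$\mathsf F(P_{\boldsymbol z})\le4\lambda-\min\{\tfrac12\tanh^2x,\tfrac15\}.$$
The right-hand side is nonincreasing in $|W|$, so the central limit theorem yields $\limsup V_{\rm iid}(\gamma)<0$.

In contrast, condition $P_S^n$ on $|\sum_iz_i|\le1$. This costs at most $\log(n+1)$, which is below $n\gamma$ for large $n$, and it forces $x\to0$. Hence, $\liminf V(\gamma)\ge0$. ∎

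### E Proof of Lemma 5

**Parameters.** Let $h(\tau)=\frac12(\tau/3-\log\tau+2)$. For $M_0$ large, $h(M^{1/4})\le\frac12h(M^{1/2})$ and $0<h(M^{1/2})\le M\le n\gamma$. Let $K=\lceil n\gamma/h(M^{1/2})\rceil$. Then $n\gamma/K$ lies between $\frac12h(M^{1/2})$ and $h(M^{1/2})$. By continuity, some $\tau\in[M^{1/4},M^{1/2}]$ satisfies
$$Kh(\tau)=n\gamma,\qquad 1\le\tau^2\le1/s\le n.\tag{14}$$

**The problem.** Let $P_S=P_Z$ be uniform on $\{-1,1\}^K$. Models are pairs $(j,i)$ with $1\le j\le K$ and $i\in\{0,\pm1,\pm2\}$. Writing $z(j)$ for the $j$-th coordinate of $z$, set
$$\ell((j,i),z)=\tfrac12\mathbb 1_{\{|i|=1\}}+\tfrac14-\tfrac18\,i\,z(j),\qquad Q(j,i)\propto q_i\,e^{\alpha\mathbb 1_{\{|i|=1\}}/2},$$
where $q_0=15$, $q_{\pm1}=8$, and $q_{\pm2}=\frac12$. The models with $|i|=2$ prevent a source from gaining by spending its budget on few coordinates.

Let $W_j=n^{-1/2}\sum_{m=1}^nz_m(j)$ and $u_j=\sqrt s\,W_j/8$, and write $\langle\cdot\rangle$ for the average over $j$. The Gibbs weights are proportional to $q_ie^{iu_j}$, so
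$$\mathsf F(P_{\boldsymbol z})=\frac12+\frac14\,\frac{\langle16\cosh u-15-\cosh2u\rangle}{\langle16\cosh u+15+\cosh2u\rangle}=\frac12+\frac14\,\frac{\langle6u^2-r_1(u)\rangle}{32+\langle r_2(u)\rangle}.$$
Here, $r_1(u)=\sum_{m\ge3}(4^m-16)u^{2m}/(2m)!$ and $r_2(u)=16\cosh u+\cosh2u-17$. They satisfy
$$0\le r_1(u)\le Cu^4e^{2|u|},\qquad 0\le r_2(u)\le Cu^2e^{2|u|}.$$
Since $r_2$ increases with $|u|$, Chebyshev's sum inequality gives $\langle u^2\rangle\langle r_2\rangle\le\langle u^2r_2\rangle$. Using $1/(1+y)\ge1-y$ and setting $c_1=3/4096$,
$$-C\langle u^4e^{2|u|}\rangle\le\mathsf F(P_{\boldsymbol z})-\tfrac12-c_1s\langle W^2\rangle\le0.\tag{15}$$

**I.i.d. sources.** Let $P$ have coordinate means $v_j$. Under $P^n$, one has $\mathbb EW_j^2\le1+nv_j^2$. Since $P_S$ is a product, $D(P\|P_S)$ is at least the sum of the marginal relative entropies, and hence at least $\frac12\sum_jv_j^2$. By (14) and (15),
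$$V_{\rm iid}(\gamma)\le\tfrac12+c_1s\Big(1+\frac{2n\gamma}K\Big)=\tfrac12+c_1s\Big(\frac\tau3-\log\tau+3\Big).\tag{16}$$

**A correlated source.** Draw $v_1,\dots,v_K$ independently and uniformly from $[-r,r]$, where $r=\sqrt{\tau/n}\le1$. Given these, draw all $z_m(j)$ independently with means $v_j$. Call the resulting source $\nu$. Its $K$ columns are independent.

A sign with mean $v$ has relative entropy $d(v)\le v^2/2+v^4/5$ with respect to a uniform sign. The relative entropy of one column is $n\,\mathbb Ed(v_j)-I$, where $I$ is the mutual information between $v_j$ and the column. The column average estimates $v_j$ with mean squared error at most $1/n$. The Gaussian maximum entropy bound therefore gives
$$I\ge\log(2r)-\tfrac12\log(2\pi e/n)=\tfrac12\log\frac{2\tau}{\pi e}.$$
Consequently,
$$D(\nu\|P_S^n)\le K\Big(\frac\tau6+\frac{\tau^2}{25n}-\frac12\log\frac{2\tau}{\pi e}\Big)\le Kh(\tau)=n\gamma.$$

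Under $\nu$, one has $\mathbb EW_j^2\ge\tau/3$. Hoeffding's bound, applied first given $v_j$ and then to $v_j$, gives $\mathbb Ee^{tW_j}\le e^{t^2(1+\tau)/2}$. Thus, $u_j$ is sub-Gaussian with variance parameter at most $s\tau\le1$, and
$$\mathbb E\big[u_j^4e^{2|u_j|}\big]\le C(s\tau)^2\le Cs.$$
By (15), $V(\gamma)\ge\frac12+c_1s\tau/3-Cs$. Subtracting (16) leaves at least $s\big(\frac{c_1}4\log M-C\big)$, which proves the lemma for $M_0$ large. ∎

### F Proof of Theorem 3

By the Gibbs variational principle, the first term in the theorem equals $\max_\nu\{\overline{\mathsf F}(\nu)-\frac\beta nD(\nu\|P_S^n)\}$. Theorem 1, applied with $\gamma=D(\nu\|P_S^n)/n$, shows that restricting to $\nu=P^n$ lowers this value by at most $C\mathsf e(n,\lambda,\infty)$. By (9), replacing $\overline{\mathsf F}(P^n)$ by $\mathsf F(P)$ changes it by at most $\min\{2,\frac34s\}\le C\mathsf e(n,\lambda,\infty)$.

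A maximizing sequence has bounded relative entropy, so its densities are uniformly integrable. By the Dunford–Pettis theorem, a subsequence converges weakly in $L^1(P_S)$. Along it, $\mathsf R_P$ converges pointwise, and $\mathsf F$ converges by dominated convergence. Lower semicontinuity of relative entropy then gives a maximizer.

Let $P$ be any maximizer, and let $P'$ have the density on the right-hand side of (12). For $P_t=(1-t)P+tP'$, Hoeffding's bound gives $B(P,P_t)\le\alpha^2t^2/2$. Optimality of $P$, Lemma 1, and convexity of relative entropy yield, as $t\downarrow0$,
$$P'[\phi_P]-\beta D(P'\|P_S)\le P[\phi_P]-\beta D(P\|P_S).$$
For the fixed function $\phi_P$, the measure $P'$ is the unique maximizer of this expression. Hence, $P=P'$. ∎

### G Proofs of Theorem 4 and Lemma 6

Both proofs use the following consequence of data processing, valid for any event $A$:
$$D(\nu\|\nu')\ge\nu(A)\log\frac1{\nu'(A)}-\log2.\tag{17}$$

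**Theorem 4.** If $\sqrt s>\varepsilon$, then $\delta>2$, and both inequalities follow from $|\mathsf F|\le1$. Assume that $\sqrt s\le\varepsilon$. Then $\varepsilon n\ge1$, and $k=\lfloor\varepsilon n\rfloor$ lies in $[\varepsilon n/2,n/2]$. Let $A=\{\boldsymbol z:\mathsf F(P_{\boldsymbol z})\ge t\}$.

For the first inequality, assume $p(t)>0$ and let $\nu=P_S^n(\cdot\mid A)$. This source is exchangeable and has relative entropy $\log(1/p(t))$. Lemma 3(a) gives
$$d_k\le\frac{\log(1/p(t))}{(1-\varepsilon)n}.$$
Since $\mathsf F(P_{\boldsymbol Z})\ge t$ almost surely, Lemma 1 gives
$$t-\mathsf F(\hat P_k)\le\mathbb E\big[\,|\mathsf F(P_{\boldsymbol Z})-\mathsf F(T_k)|+6B(\hat P_k,T_k)\ \big|\ Z^k\big].$$
The right-hand side is nonnegative. By (9) and Lemma 3(b), its expectation is at most
$$2\sqrt{2s}+\tfrac32s+6s/\varepsilon\le10\sqrt s=\varepsilon\delta.$$
Markov's inequality shows that $\mathsf F(\hat P_k)\ge t-\delta$ with probability at least $1-\varepsilon$. Hence, $d_k\ge(1-\varepsilon)\mathcal I(t-\delta)$, which proves the first inequality.

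For the second, let $\mathsf F(P)\ge t+\delta$. By (9) and Markov's inequality, $P^n(A)\ge1-\varepsilon$. Apply (17) to $P^n$ and $P_S^n$, and take the infimum over $P$. ∎

**Lemma 6.** Let $\sigma$ and $a$ be as in Appendix D. Let $P_S=P_Z$ be uniform on $\{1,\dots,K\}$ and $\mathcal M=\{0\}\cup\{-1,1\}^K$. Set $\ell(\theta,z)=\frac12\mathbb 1_{\{\theta\ne0\}}+\frac14(1-a\theta_z)$. The prior weights are proportional to $1$ at $0$ and to $2^{-K}e^{\alpha/2}$ elsewhere.

Under $\mu_P$, the odds of $\{\theta\ne0\}$ are $\omega(P)=\prod_j\cosh(\alpha aP(j)/4)$. Given $\theta\ne0$, the mean of $\theta_j$ is $\tanh(\alpha aP(j)/4)$. Hence, as $K\to\infty$, uniformly in $P$,
$$\mathsf F(P)=\frac14+\frac{\omega(P)}{2(1+\omega(P))}+o(1).$$

For integers $m\ge0$, one has $\cosh(my)\ge\cosh^my$. Every dataset therefore satisfies
$$\omega(P_{\boldsymbol z})\ge\cosh^n\big(\alpha a/(4n)\big)\ge1+\sigma/32,$$
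and so $\mathsf F(P_{\boldsymbol z})\ge\frac12+\sigma/260-o(1)$.

If instead $D(P\|P_S)\le\gamma$, then (17) gives $\max_jP(j)\le(\gamma+\log2)/\log K$. Thus, $\omega(P)\le\exp(\alpha^2\max_jP(j)/32)\to1$, and $\mathsf F(P)\le\frac12+o(1)$. Taking $t=\frac12+\sigma/300$ and $K$ large proves the lemma. ∎
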